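# Batch Value-function Approximation with Only Realizability: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sample complexity of batch reinforcement learning (RL) with an arbitrary $Q^\star$-realizable class $\mathcal F$ under the concentrability assumption of Xie and Jiang (2021). Their algorithm, BVFT, is guaranteed to find an $\epsilon V_{\max}$-optimal policy from $\tilde O\big(C^2\ln(|\mathcal F|/\delta)/(\epsilon^4(1-\gamma)^8)\big)$ samples. We show that $\Theta\big(C\ln(|\mathcal F|/\delta)/(\epsilon^2(1-\gamma)^3)\big)$ samples are necessary and sufficient. We also remove a factor $\sqrt C$ from the approximation error and prove that the remaining term is optimal. Our algorithm compares two candidates by sorting the data according to their disagreement, and needs no partition of the state-action space. The upper and lower bounds extend, and still match, under a weaker data assumption that allows unbounded density ratios.

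## 1. Introduction

How much batch data does it take to learn a good policy when all we know is that $Q^\star$ is close to a given class $\mathcal F$? Xie and Jiang (2021) showed that polynomially many samples suffice if the data cover every one-step transition with density ratio at most $C$. This condition is now called *pushforward concentrability*. Their bound scales as $1/\epsilon^4$ and as the eighth power of the horizon. To our knowledge, it has remained the best guarantee under these assumptions.

We give an algorithm, the **S**orted **V**alue-**F**unction **T**ournament (SVFT), together with a matching lower bound. In the table, $\epsilon_{\mathcal F}$ is the $\ell_\infty$ distance from $Q^\star$ to $\mathcal F$.

| | Sample size | Approximation term |
|---|---|---|
| BVFT | $\tilde O\Big(\frac{C^2\ln(\lvert\mathcal F\rvert/\delta)}{\epsilon^4(1-\gamma)^8}\Big)$ | $\frac{(4+8\sqrt C)\epsilon_{\mathcal F}}{(1-\gamma)^2}$ |
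| SVFT (Theorem 1) | $O\Big(\frac{C\ln(\lvert\mathcal F\rvert/\delta)}{\epsilon^2(1-\gamma)^3}\Big)$ | $\frac{14\epsilon_{\mathcal F}}{(1-\gamma)^2}$ |
| Any algorithm (Theorem 3) | $\Omega\Big(\frac{C\ln(\lvert\mathcal F\rvert/\delta)}{\epsilon^2(1-\gamma)^3}\Big)$ | $\Omega\Big(\frac{\epsilon_{\mathcal F}}{(1-\gamma)^2}\Big)$ |

We also weaken the data assumption. The uniform bound $C$ can be replaced by a concave *coverage profile*, such as the one implied by a moment bound on the density ratios. Theorems 2 and 3 express the minimax rate as an explicit function of this profile.

Like BVFT, our algorithm enumerates pairs of functions. It is therefore computationally efficient only for small classes, such as those arising in model selection (Section 7.1).

## 2. Related Work

**Tournaments for value functions.** We take the pairwise tournament from Xie and Jiang (2021), who drew on Scheffé tournaments (Devroye and Lugosi, 2001). Jia et al. (2024) analyze BVFT for policy evaluation under *aggregated* concentrability, still at the rate $n^{-1/4}$.

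Two later methods for policy evaluation test Bellman residuals against functions built from the candidates, as we do. LSTD-Tournament (Liu et al., 2025) attains $n^{-1/2}$ when the pairwise LSTD matrices are well conditioned. Van der Laan et al. (2026) test against differences of candidates, and need a coercivity condition or estimated occupancy ratios. We treat policy optimization and need none of these conditions.

**Horizon dependence.** Write $H=1/(1-\gamma)$. Under standard concentrability and Bellman completeness, the sample complexity scales as $H^2$; the upper bound is due to Xie and Jiang (2020) and the lower bound to Xi and Xie (2026). The latter paper also shows that, up to logarithms, linear dependence on $H$ suffices with generative access. We show that i.i.d. data with realizability alone require $H^3$, even under the stronger pushforward condition.

**Lower bounds.** Foster et al. (2022) proved that standard concentrability and realizability do not suffice for polynomial learning. Our construction uses their device of hiding a random subset of a large state space. Hiding which states are left slowly is an idea that also appears in Xi and Xie (2026). We add a second stage that amplifies small action advantages. It yields the third power of $H$ jointly with the factors $C$ and $\ln|\mathcal F|$.

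**Other tools.** Amortila et al. (2024) remove the $\sqrt C$ amplification of misspecification under approximate completeness, by comparing candidates where they disagree. Our rank-weighted averages are empirical spectral risk measures (Acerbi, 2002). Our logarithmic statistics have the form used in testing by betting (Waudby-Smith and Ramdas, 2024), and they play the role of the total-variance argument of Azar et al. (2013). Moment and tail versions of coverage appear in other settings (Farahmand et al., 2010; Chen et al., 2025).

## 3. Preliminaries

### 3.1 Markov Decision Processes

Let $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ be a discounted MDP with finite, arbitrarily large state and action spaces. Put $\kappa=1-\gamma$. We rescale rewards to $[0,\kappa]$, so that $V_{\max}=1$.

The expected return of a policy is $J(\pi)$. For $f:\mathcal S\times\mathcal A\to[0,1]$, let $\pi_f$ be a greedy policy and define
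$$V_f(s)=\max_a f(s,a),\qquad (\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}[V_f(s')].$$
Then $Q^\star=\mathcal TQ^\star$ and $\pi^\star=\pi_{Q^\star}$. For a state distribution $d$, we write $d\times\pi$ for the law of $(s,\pi(s))$ with $s\sim d$.

### 3.2 Batch Data

We observe $n$ i.i.d. tuples $(s_i,a_i,r_i,s_i')$, where $(s_i,a_i)\sim\mu$, $r_i=R(s_i,a_i)$ and $s_i'\sim P(s_i,a_i)$. The distribution $\mu$ is unknown and has full support. Xie and Jiang (2021) assume the following.

**Assumption 1.** For all $s,a,s'$, we have $\mu(a|s)\ge1/C_{\mathcal A}$, $P(s'|s,a)\le C_{\mathcal S}\mu(s')$ and $d_0(s)\le C_{\mathcal S}\mu(s)$. We set $C=C_{\mathcal S}C_{\mathcal A}$.

To relax it, call $\omega:[0,\infty)\to[0,1]$ a *profile* if it is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Define the compact convex set
$$\mathcal N=\{\nu\in\Delta(\mathcal S\times\mathcal A):\ \nu(B)\le\omega(\mu(B))\text{ for all }B\subseteq\mathcal S\times\mathcal A\}.$$

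**Assumption 2.** For all $(s,a)$ and all $\pi:\mathcal S\to\mathcal A$, both $P(s,a)\times\pi$ and $d_0\times\pi$ belong to $\mathcal N$.

Assumption 1 implies Assumption 2 with $\omega(x)=\min\{1,Cx\}$. If these one-step distributions $\nu$ only satisfy $\mathbb E_\mu[(\nu/\mu)^p]\le C^{p-1}$ for some $p>1$, then Hölder's inequality gives Assumption 2 with $\omega(x)=\min\{1,(Cx)^{1-1/p}\}$.

Profiles are subadditive. Since $\omega'$ is nonincreasing, they also satisfy
$$\int t(x)\,\omega'(x)\,dx\le\omega\Big(\int t(x)\,dx\Big)\quad\text{for integrable }t:[0,\infty)\to[0,1].\tag{1}$$

Our rates depend on $\omega$ through a single quantity. For $\eta>0$, let
$$\bar p_j=\min\{\omega(j\eta),\kappa\}-\min\{\omega((j-1)\eta),\kappa\},\qquad \Gamma_\omega(\eta)=\Big(\sum_{j\ge1}\bar p_j^{\,2}\Big)^{1/2}.$$
The $\bar p_j$ are nonincreasing and sum to $\kappa$. Hence
$$\min\{\omega(\eta),\kappa\}\le\Gamma_\omega(\eta)\le\sqrt{\kappa\,\omega(\eta)}.\tag{2}$$

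### 3.3 Value-function Approximation

We are given a finite class $\mathcal F\subset[0,1]^{\mathcal S\times\mathcal A}$, with approximation error $\epsilon_{\mathcal F}=\min_{f\in\mathcal F}\|f-Q^\star\|_\infty$. Our analysis also allows the weaker norm
$$\|h\|_\omega:=\int_0^\infty\omega\big(\mu(|h|>t)\big)\,dt=\max_{\nu\in\mathcal N}\mathbb E_\nu|h|.$$
The integral dominates the maximum by the layer-cake formula. For equality, list the state-action pairs by decreasing $|h|$, and give each the increment of $\omega$ along their cumulative $\mu$-mass. This distribution lies in $\mathcal N$ by (1). Define
$$\epsilon_{\mathcal F,\omega}=\min_{f\in\mathcal F}\min\{\|f-Q^\star\|_\infty,\ 4\|f-Q^\star\|_\omega\}\le\epsilon_{\mathcal F}.$$

## 4. Algorithm and the Guarantees

BVFT compares two functions by estimating a Bellman update on each of up to order $1/\epsilon^2$ cells. We use only the place where the functions disagree most. If $f-g$ is already as large there as it can be on average after any transition, then discounting forces one of the two to violate the Bellman equation. A weighted average over the sorted data detects this violation.

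Set
$$L=\lceil\ln(10|\mathcal F|/\delta)\rceil,\qquad\eta=L/n,\qquad\Gamma=\Gamma_\omega(\eta),\qquad\lambda=\Gamma/\kappa.$$
If $\lambda>1/3$, the upper bounds below hold for any output. We therefore assume $\lambda\le1/3$ when describing and analyzing the algorithm. By (2), this gives $\omega(\eta)\le\Gamma$.

Let $\omega_\eta$ be the piecewise linear interpolation of $\omega$ on $\{0,\eta,2\eta,\dots\}$, so that $\omega-\Gamma\le\omega_\eta\le\omega$. Define
$$W(i)=\min\{1,4\omega_\eta(i/n)\},\qquad q_i=W(i)-W(i-1)\quad(1\le i\le n).$$
The weights $q_i$ are nonnegative, nonincreasing and sum to one. Under Assumption 1 they are uniform on the first $n/(4C)$ ranks, up to rounding.

**Algorithm 1 (SVFT).**

1. For every ordered pair $(f,g)\in\mathcal F^2$:
   - Re-index the data by decreasing $u_{f,g}(s_i,a_i)$, breaking ties by the original index, where
   $$u_{f,g}=-\ln(1-\lambda f)-\ln(1+\lambda g).$$
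   - In this order, and with $y_i^f=r_i+\gamma V_f(s_i')$, compute
   $$\mathcal E^+(f;g)=\frac1\lambda\sum_iq_i\ln\frac{1-\lambda y_i^f}{1-\lambda f(s_i,a_i)},\qquad \mathcal E^-(g;f)=\frac1\lambda\sum_iq_i\ln\frac{1+\lambda y_i^g}{1+\lambda g(s_i,a_i)}.$$
2. Let $\mathcal E(f)=\max_{g\in\mathcal F}\max\{\mathcal E^+(f;g),\mathcal E^-(f;g)\}$.
3. Choose $\hat f\in\arg\min_{f\in\mathcal F}\mathcal E(f)$ and output $\hat\pi=\pi_{\hat f}$.

To first order in $\lambda$, the data are sorted by $f-g$. The score $\mathcal E^+(f;g)$ measures how far $f$ lies above its targets, and $\mathcal E^-(g;f)$ measures how far $g$ lies below its own.

**Theorem 1.** Under Assumption 1, SVFT with $\omega(x)=\min\{1,Cx\}$ satisfies, with probability at least $1-\delta$,
$$J(\pi^\star)-J(\hat\pi)\le\frac{14\,\epsilon_{\mathcal F}}{(1-\gamma)^2}+112\sqrt{\frac{CL}{(1-\gamma)^3\,n}}.$$

This is a special case of the next result.

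**Theorem 2.** Under Assumption 2, with probability at least $1-\delta$,
$$\max_{\nu\in\mathcal N}\big|\mathbb E_\nu[\hat f-Q^\star]\big|\le\frac{7\epsilon_{\mathcal F,\omega}+56\,\Gamma_\omega(L/n)}{1-\gamma},\qquad J(\pi^\star)-J(\hat\pi)\le\frac{14\epsilon_{\mathcal F,\omega}+112\,\Gamma_\omega(L/n)}{(1-\gamma)^2}.$$

For $\omega(x)=\min\{1,Cx\}$ we have $\|h\|_\omega\le\sqrt C\|h\|_{2,\mu}$. Approximation error can thus be measured in a weighted norm at no cost in sample size, which settles a question left open by Xie and Jiang (2021, Appendix E).

Both policy guarantees are optimal up to absolute constants.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $\delta\in(0,1/8]$ and $\epsilon_0\ge0$, and let $K\ge2$ and $n\ge1$ be integers. Consider either of two settings:

- **(a)** Assumption 1 with given $C_{\mathcal S}\ge8$ and $C_{\mathcal A}\ge2$. Put $\Gamma_0=\sqrt{(1-\gamma)C\ln(K/\delta)/n}$.
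- **(b)** Assumption 2 with a given profile satisfying $\omega(1/64)=1$. Put $\Gamma_0=\Gamma_\omega\big(\lceil\ln(10K/\delta)\rceil/n\big)$.

There exist a distribution $\mu$, a class with $|\mathcal F|\le K$, and a finite family of two-action MDPs, each satisfying the assumption and $\epsilon_{\mathcal F}\le\epsilon_0$, such that every learner, on some member of the family, has
$$J(\pi^\star)-J(\hat\pi)>c\,\min\Big\{1,\frac{\epsilon_0+\Gamma_0}{(1-\gamma)^2}\Big\}$$
with probability greater than $\delta$. The learner may know $\mu$ and may output a randomized, history-dependent policy.

Section 5 analyzes the comparisons, and Section 6 derives Theorems 1 and 2. Theorem 3 is proved in Appendix B.

## 5. Value-function Validation using Sorted Data

### 5.1 Warm up: Infinite Data and $g=Q^\star$

Let $\nu$ maximize $\mathbb E_\nu[f-Q^\star]$ over $\mathcal N$, and call the maximum $\Lambda_0$. By Assumption 2, every $(s,a)$ satisfies
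$$(\mathcal Tf-Q^\star)(s,a)\le\gamma\,\mathbb E_{P(s,a)\times\pi_f}[f-Q^\star]\le\gamma\Lambda_0.$$
Therefore $\mathbb E_\nu[f-\mathcal Tf]\ge\kappa\Lambda_0$. The left side is linear in the Bellman residual, so estimating it needs no double sampling. The distribution $\nu$ is found by sorting: under Assumption 1, it is $\mu$ restricted to the top $1/C$ fraction of $f-Q^\star$.

Estimating this average with Hoeffding's inequality suggests a sample size proportional to $\kappa^{-4}$. The logarithms in Algorithm 1 save one more factor of $\kappa$. Their curvature acts as a variance penalty. Because the sorting key contains the same logarithms, this penalty costs only $O(\kappa\lambda)$, as (3) below shows.

### 5.2 The General Case

Two propositions drive the analysis. The first says that two distant functions cannot both score well. The second says that a good approximation of $Q^\star$ scores well against every opponent.

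**Proposition 4.** Fix $f,g\in\mathcal F$. Under Assumption 2, with probability at least $1-3e^{-L}$,
$$\kappa\max_{\nu\in\mathcal N}\mathbb E_\nu[f-g]\le\mathcal E^+(f;g)+\mathcal E^-(g;f)+28\Gamma.$$

**Proposition 5.** Fix $f\in\mathcal F$.

- **(a)** With probability at least $1-2|\mathcal F|e^{-L}$, we have $\mathcal E(f)\le3\|f-Q^\star\|_\infty+8\Gamma$. This needs no coverage assumption.
- **(b)** Under Assumption 2, outside a further event of probability at most $2e^{-L}$, we also have $\mathcal E(f)\le\frac{27}2\|f-Q^\star\|_\omega+14\Gamma$.

#### 5.2.1 Concentration Bounds

The first lemma handles the randomness of the next states, and the second that of the state-action pairs. Both are proved in Appendix A.

**Lemma 6.** Let $Z_1,\dots,Z_n$ be independent. Suppose each takes values in an interval of length at most $9\lambda/4$ and satisfies $\mathbb Ee^{Z_i}\le1$. Then $\sum_iq_iZ_i\le8\lambda\Gamma$ with probability at least $1-e^{-L}$.

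**Lemma 7.** Fix $h:\mathcal S\times\mathcal A\to[0,1]$. Let $h_{(1)}\ge\dots\ge h_{(n)}$ be its sorted values on the data, and put $\hat\rho(h)=\sum_iq_ih_{(i)}$. Each of the following holds with probability at least $1-2e^{-L}$:

- **(a)** $\hat\rho(h)\ge\int_0^1\min\{1,2\omega(\mu(h>t))\}\,dt-8\Gamma$.
- **(b)** $\hat\rho(h)\le8\|h\|_\omega+4\Gamma$.

We always apply Lemma 6 conditionally on all the pairs $(s_i,a_i)$. This conditioning fixes every ordering used by the algorithm and leaves the next states independent.

#### 5.2.2 Proof of Proposition 4

Let $\Psi(v,w)=-\ln(1-\lambda v)-\ln(1+\lambda w)$ on $[0,1]^2$, and write $u=u_{f,g}=\Psi(f,g)$. The function $\Psi$ is convex, decreasing in $w$, and at least $\lambda(v-w)$. Its range is an interval of length
$$\ell=\ln\frac{1+\lambda}{1-\lambda}\le\min\{\ln2,\ 9\lambda/4\}.$$
With the data sorted by $u$,
$$\lambda\big(\mathcal E^+(f;g)+\mathcal E^-(g;f)\big)=\sum_iq_i\,u(s_i,a_i)-\sum_iq_i\Psi(y_i^f,y_i^g).$$
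We compare both sums with $\Lambda=\max_{\nu\in\mathcal N}\ln\mathbb E_\nu e^u$.

*The targets.* The point $(y_i^f,y_i^g)$ is the convex combination of $(r_i/\kappa,r_i/\kappa)$ and $(V_f(s_i'),V_g(s_i'))$ with weights $\kappa$ and $\gamma$. We have $\Psi(t,t)=-\ln(1-\lambda^2t^2)\le\frac98\lambda^2$ and $V_g(s')\ge g(s',\pi_f(s'))$. Therefore
$$\Psi(y_i^f,y_i^g)\le\tfrac98\kappa\lambda^2+\gamma\,u(s_i',\pi_f(s_i')).\tag{3}$$
By Assumption 2, the variables $Z_i=u(s_i',\pi_f(s_i'))-\Lambda$ satisfy the conditions of Lemma 6. Since $\kappa\lambda=\Gamma$, with probability at least $1-e^{-L}$,
$$\sum_iq_i\Psi(y_i^f,y_i^g)\le\gamma\Lambda+10\lambda\Gamma.\tag{4}$$

*The sorted values.* Let $\nu$ attain $\Lambda$, and let $\nu'=\nu e^{u-\Lambda}$. This is a probability distribution. It satisfies $\nu'\le2\nu$ because $\ell\le\ln2$, and $\mathbb E_{\nu'}u-\Lambda=\mathrm{KL}(\nu'\|\nu)\ge0$.

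Apply Lemma 7(a) to $h=(u+\ln(1+\lambda))/\ell$, which takes values in $[0,1]$. With probability at least $1-2e^{-L}$,
$$\mathbb E_{\nu'}h=\int_0^1\nu'(h>t)\,dt\le\int_0^1\min\{1,2\omega(\mu(h>t))\}\,dt\le\hat\rho(h)+8\Gamma.$$
Multiplying by $\ell\le9\lambda/4$ and removing the shift gives
$$\sum_iq_i\,u(s_i,a_i)\ge\Lambda-18\lambda\Gamma.\tag{5}$$

By (4) and (5), $\lambda(\mathcal E^+(f;g)+\mathcal E^-(g;f))\ge\kappa\Lambda-28\lambda\Gamma$. Finally, Jensen's inequality and $u\ge\lambda(f-g)$ give $\Lambda\ge\lambda\max_{\nu\in\mathcal N}\mathbb E_\nu[f-g]$. ∎

#### 5.2.3 Proof of Proposition 5

Consider one of the $2|\mathcal F|$ scores defining $\mathcal E(f)$, with its ordering of the data. Its summands split as
$$\ln\frac{1\mp\lambda y_i^f}{1\mp\lambda f(s_i,a_i)}=\underbrace{\ln\frac{1\mp\lambda y_i^f}{1\mp\lambda(\mathcal Tf)(s_i,a_i)}}_{Z_i}+\ln\frac{1\mp\lambda(\mathcal Tf)(s_i,a_i)}{1\mp\lambda f(s_i,a_i)}.$$
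Conditionally on the state-action pairs, $\mathbb Ee^{Z_i}=1$. The maps $t\mapsto\ln(1\mp\lambda t)$ are $\frac32\lambda$-Lipschitz on $[0,1]$. By Lemma 6 and a union bound, with probability at least $1-2|\mathcal F|e^{-L}$, each score is at most
$$8\Gamma+\tfrac32\sum_iq_i\,|f-\mathcal Tf|(s_i,a_i).$$
Part (a) follows from $|f-\mathcal Tf|\le2\|f-Q^\star\|_\infty$.

For (b), let $h=|f-Q^\star|$. Assumption 2 gives
$$|f-\mathcal Tf|(s,a)\le h(s,a)+\mathbb E_{s'\sim P(s,a)}\big[\max_{a'}h(s',a')\big]\le h(s,a)+\|h\|_\omega.$$
Since $q$ is nonincreasing, $\sum_iq_ih(s_i,a_i)\le\hat\rho(h)$ in every ordering. One application of Lemma 7(b) therefore bounds all the scores by $8\Gamma+\frac32(9\|h\|_\omega+4\Gamma)$. ∎

## 6. Proof of Theorems 1 and 2

Let $f^\star$ attain $\epsilon_{\mathcal F,\omega}$. Apply Proposition 5 to $f^\star$, and Proposition 4 to every ordered pair containing $f^\star$. The total failure probability is at most $(8|\mathcal F|+2)e^{-L}\le\delta$.

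By construction, $\mathcal E(\hat f)\le\mathcal E(f^\star)$. Using the pairs $(\hat f,f^\star)$ and $(f^\star,\hat f)$, we obtain
$$\kappa\max_{\nu\in\mathcal N}\big|\mathbb E_\nu[\hat f-f^\star]\big|\le2\mathcal E(f^\star)+28\Gamma\le\min\{6\|f^\star-Q^\star\|_\infty,\ 27\|f^\star-Q^\star\|_\omega\}+56\Gamma.$$
Also, $|\mathbb E_\nu[f^\star-Q^\star]|\le\|f^\star-Q^\star\|_\omega\le\|f^\star-Q^\star\|_\infty$ for every $\nu\in\mathcal N$. The triangle inequality now proves the first claim of Theorem 2.

Let $d$ be the normalized discounted state occupancy of $\hat\pi$. It is a mixture of $d_0$ and rows of $P$, so $d\times\pi\in\mathcal N$ for every $\pi$. The performance difference identity (Kakade and Langford, 2002) and the greediness of $\hat\pi$ give
$$\kappa\big(J(\pi^\star)-J(\hat\pi)\big)=\mathbb E_{d\times\pi^\star}[Q^\star]-\mathbb E_{d\times\hat\pi}[Q^\star]\le\mathbb E_{d\times\pi^\star}[Q^\star-\hat f]+\mathbb E_{d\times\hat\pi}[\hat f-Q^\star].$$
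The first claim bounds both terms, which proves the second. Theorem 1 follows because (2) gives $\Gamma\le\sqrt{\kappa CL/n}$. ∎

## 7. Discussions and Conclusions

### 7.1 Model Selection without Knowing $C$

Once the candidates have been evaluated on the data, SVFT takes $O(|\mathcal F|^2n\log n)$ operations. In model selection the coverage is usually unknown, but the algorithm can adapt to it.

Take a finite set $\Omega$ of profiles and put $L=\lceil\ln(10|\mathcal F||\Omega|/\delta)\rceil$. Write $\Gamma_\omega=\Gamma_\omega(L/n)$. Discard the profiles with $\Gamma_\omega>\kappa/3$, for which the bound below is trivial. Then minimize $\max_{\omega}\{\mathcal E_\omega(f)-8\Gamma_\omega\}$ over $f\in\mathcal F$, where $\mathcal E_\omega$ is the loss for profile $\omega$.

Let $f^\star$ attain $\epsilon_{\mathcal F}$. Proposition 5(a) holds for every profile, whether or not it satisfies Assumption 2, so the objective at $f^\star$ is at most $3\epsilon_{\mathcal F}$. Hence both $f^\star$ and the minimizer have $\mathcal E_\omega\le3\epsilon_{\mathcal F}+8\Gamma_\omega$ for all retained $\omega$. The argument of Section 6, with a union bound over $\Omega$, shows that with probability at least $1-\delta$,
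$$J(\pi^\star)-J(\hat\pi)\le\frac{14\epsilon_{\mathcal F}+88\Gamma_\omega}{(1-\gamma)^2}\quad\text{for every }\omega\in\Omega\text{ satisfying Assumption 2.}$$

Now take the profiles $\min\{1,2^jx\}$ with $0\le j\le\lceil\log_2n\rceil$. This recovers Theorem 1 without knowledge of $C$, up to a constant factor and an additive $O(\ln\ln n)$ in $L$.

### 7.2 On Unbounded Density Ratios

By (2), every profile gives a sample complexity independent of $|\mathcal S|$. For a concrete family, take $\omega(x)=\min\{1,(Cx)^\alpha\}$ with $\alpha\in(0,1]$. When $\Gamma\le\kappa/3$,
$$\Gamma^2\asymp(C\eta)^{2\alpha}\sum_{1\le j\le\kappa^{1/\alpha}/(C\eta)}j^{2\alpha-2},$$
with constants depending only on $\alpha$. Solving $\Gamma\asymp\kappa^2\epsilon$ gives the minimax sample complexity under realizability, for $C\ge64$, small $\epsilon$, and $\gamma,\delta$ as in Theorem 3:

| $\alpha>1/2$ | $\alpha=1/2$ | $\alpha<1/2$ |
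|---|---|---|
| $\dfrac{CL}{(1-\gamma)^{2+1/\alpha}\epsilon^2}$ | $\dfrac{CL}{(1-\gamma)^4\epsilon^2}\ln\dfrac1{(1-\gamma)\epsilon}$ | $\dfrac{CL}{((1-\gamma)^2\epsilon)^{1/\alpha}}$ |

In particular, a second-moment bound on the one-step density ratios suffices for $\tilde O(1/\epsilon^2)$ samples. This does not conflict with Foster et al. (2022), because Assumption 2 still constrains every row of $P$.

### 7.3 Conclusions

Under pushforward coverage, the minimax error of learning with only realizability is now known up to constant factors. Two questions remain.

- Can sorting give an $n^{-1/2}$ rate under the aggregated concentrability of Jia et al. (2024), which our results do not cover?
- Can the tournament be implemented efficiently for large, structured classes?

## References

- Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*.
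- Amortila, P., Cao, T., and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Chen, F., et al. (2025). The coverage principle: How pre-training enables post-training. Preprint.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Farahmand, A., Munos, R., and Szepesvári, C. (2010). Error propagation for approximate policy and value iteration. *NeurIPS*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
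- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Xie, T. and Jiang, N. (2020). $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
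- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*. arXiv:2008.04990.

## Appendix A. Proofs of the Concentration Bounds

### A.1 Proof of Lemma 6

Let $p_j=\omega(j\eta)-\omega((j-1)\eta)$. This sequence is nonincreasing, and $q_i\le4p_j/L$ whenever $(j-1)L<i\le jL$.

Let $m$ be the first index with $\omega(m\eta)\ge\kappa$. Then $p_j=\bar p_j$ for $j<m$, and $\bar p_m\le\Gamma\le\kappa/3$. Hence
$$\Gamma^2\ge\sum_{j<m}p_j^2\ge p_m(\kappa-\bar p_m)\ge\tfrac23\kappa p_m.$$
Put $k=L/(6\lambda\Gamma)$ and split the indices into two groups.

- For $i>(m-1)L$, we have $kq_i\le2\kappa p_m/(3\Gamma^2)\le1$. Jensen's inequality gives $\mathbb Ee^{kq_iZ_i}\le(\mathbb Ee^{Z_i})^{kq_i}\le1$.
- The remaining indices satisfy $\sum q_i^2\le16\Gamma^2/L$. Since $\mathbb EZ_i\le0$, Hoeffding's lemma gives $\ln\mathbb Ee^{kq_iZ_i}\le k^2q_i^2(9\lambda/4)^2/8$.

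Together,
$$\ln\mathbb E\exp\Big(k\sum_iq_iZ_i\Big)\le\frac{k^2}8\cdot\frac{81\lambda^2}{16}\cdot\frac{16\Gamma^2}L=\frac{9L}{32}\le\frac L3.$$
By Markov's inequality, $\sum_iq_iZ_i\le4L/(3k)=8\lambda\Gamma$ with probability at least $1-e^{-L}$. ∎

### A.2 Proof of Lemma 7

Let $\mu_t=\mu(h>t)$, and let $n_t$ count the data points with $h>t$. Then $n_t$ is binomial and $\hat\rho(h)=\int_0^1W(n_t)\,dt$. Define
$$\xi_t^-=(n\mu_t/2-n_t)_+,\qquad\xi_t^+=(n_t-2n\mu_t)_+.$$
The bound $\mathbb Ee^{\theta n_t}\le\exp(n\mu_t(e^\theta-1))$, used with $\theta=\pm1$, gives $\mathbb Ee^{\xi_t^\pm}\le2$. By Jensen's inequality, $\mathbb E\exp(\int_0^1\xi_t^\pm dt)\le2$.

For either sign, we therefore have $\int_0^1\xi_t^\pm dt\le L$ with probability at least $1-2e^{-L}$. On that event, concavity gives
$$\int_0^1\omega(\xi_t^\pm/n)\,dt\le\omega(\eta)\le\Gamma.\tag{6}$$

For (a), combine $\mu_t\le2n_t/n+2\xi_t^-/n$ with subadditivity and $\omega\le\omega_\eta+\Gamma$ to get
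$$\min\{1,2\omega(\mu_t)\}\le W(n_t)+4\Gamma+4\omega(\xi_t^-/n).$$
For (b), use $n_t/n\le2\mu_t+\xi_t^+/n$ to get
$$W(n_t)\le8\omega(\mu_t)+4\omega(\xi_t^+/n).$$
Integrating over $t$ and applying (6) proves both claims. ∎

## Appendix B. Proof of Theorem 3

The learner must choose between two actions on a large set $X$ of states. A hidden half of $X$ keeps the agent for about $1/\kappa$ steps, so a wrong choice is paid for repeatedly. The other half is designed to cancel the information in the transitions from $X$. The learner is thus forced to compare the values of two regions $Y_0$ and $Y_1$. These differ only through small action advantages with an unknown sign pattern.

### B.1 The Construction

Fix a finite set of *levels*. Level $j$ has an entry probability $b_j$, a stopping probability $h_j\in[0,1]$, a tilt $\tau_j\in[0,1/2]$ and a data mass $w_j>0$. Define the gain and the information per sample by
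$$G=\sum_jb_jh_j\tau_j,\qquad I=\frac1{C_{\mathcal A}}\sum_jw_jh_j\tau_j^2.$$
We require
$$\sum_jb_j=1,\qquad\sum_jb_jh_j=\kappa,\qquad\sum_jw_j\le\tfrac18,\qquad0<G\le\kappa^2.\tag{7}$$
Put $N=\lfloor K/2\rfloor$ and $\beta=\gamma G/(2(1-\gamma^2))$. Since $\gamma\ge1/2$, we have $G/(6\kappa)\le\beta\le\kappa/4$.

**States and rewards.** The actions are $0$ and $1$. The states are:

- two absorbing states $\top$ and $\bot$, with rewards $\kappa$ and $0$;
- a set $X$ of even size, on which $d_0$ is uniform;
- sets $Y_i=\{(i,j,z):j\text{ a level},\ z\in\{\pm1\}^N\}$ for $i\in\{0,1\}$.

All non-absorbing states have reward $\kappa/2$. Let $\nu_i$ be the distribution on $Y_i$ that draws $j\sim b$ and $z$ uniformly. Let $\mathrm{coin}(t)$ put mass $(1+t)/2$ on $\top$ and the rest on $\bot$.

**Transitions.** An MDP in the family is indexed by $\theta\in\{0,1\}$, $k\in\{1,\dots,N\}$, and a subset $U\subset X$ of size $|X|/2$. Under action $a$, the next state has the following law.

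| State | Next state |
|---|---|
| $(i,j,z)$ | $(1-h_j)\,\nu_i+h_j\,\mathrm{coin}\big(\tau_jz_k\mathbf 1\{i=\theta,a=1\}\big)$ |
| $x\in U$ | $\gamma\,\mathrm{Unif}(U)+\kappa\,\mathrm{coin}\big(-\frac\beta{4\kappa}\mathbf 1\{a\ne\theta\}\big)$ |
| $x\in X\setminus U$ | $\frac12\nu_a+\frac12\mathrm{coin}\big(-\beta+\frac\beta2\mathbf 1\{a\ne\theta\}\big)$ |

**Data.** Level $j$ of each $Y_i$ has $\mu$-mass $w_j$, spread uniformly over $z$. The remaining mass is divided equally among $\top$, $\bot$ and $X$, uniformly within $X$, so each of the three receives at least $1/4$. Action $1$ has probability $1/C_{\mathcal A}$ on $Y_0\cup Y_1$ and probability $1/2$ elsewhere.

**Optimal values.** Write $v=2Q^\star-1$. It equals $1$ at $\top$ and $-1$ at $\bot$. Elsewhere the Bellman equation reads $v(s,a)=\gamma\,\mathbb E[\max_{a'}v(s',a')]$, and its solution is
$$v((i,j,z),a)=\gamma\mathbf 1\{i=\theta\}\big[(1-h_j)\beta+h_j\tau_jz_k\mathbf 1\{a=1\}\big],\qquad v(x,a)=-\tfrac{\gamma\beta}4\mathbf 1\{a\ne\theta\}.\tag{8}$$
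To verify this, note that $\max_av$ vanishes on $X$ and on $Y_{1-\theta}$, and has mean $\gamma(\gamma\beta+G/2)=\beta$ under $\nu_\theta$. Substituting these values into the three transition laws gives (8).

Thus $Q^\star$ does not depend on $U$. We denote it by $f_{\theta,k}$.

### B.2 Hardness of the Family

**Lemma 8.** Suppose (7) holds and $nI\le\frac1{32}\ln(K/\delta)$. If $|X|$ is large enough, then every learner, on some member of the family, has suboptimality greater than $G/(1200\kappa^2)$ with probability greater than $\delta$.

*Proof.* Draw $\theta$, $k$ and $U$ independently and uniformly.

*Step 1: Erased data do not reveal $\theta$.* Replace every state of $X$ in the data by one common symbol. Under action $a$, this symbol moves to itself with probability $\gamma/2$, to $\nu_a$ with probability $1/4$, and otherwise to an absorbing state. Moreover,
$$\Pr(\top)-\Pr(\bot)=-\tfrac\beta8\mathbf 1\{a\ne\theta\}+\tfrac14\big(-\beta+\tfrac\beta2\mathbf 1\{a\ne\theta\}\big)=-\tfrac\beta4.$$
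These erased transitions are therefore the same for all members of the family.

Let $P_{\theta,k}$ be the law of one erased tuple, and let $P_\circ$ be the same law with fair coins in $Y_0\cup Y_1$. The ratio $\phi_{\theta,k}=P_{\theta,k}/P_\circ$ equals $1\pm\tau_jz_k$ on transitions from $((\theta,j,z),1)$ to $\top$ and $\bot$ respectively, and equals $1$ elsewhere. Consequently,
$$\mathbb E_\circ[\phi_{\theta,k}\phi_{\theta',k'}]=1+I\cdot\mathbf 1\{(\theta,k)=(\theta',k')\}.\tag{9}$$
Given $\theta$, the erased dataset has law $\mathbb P_\theta=N^{-1}\sum_kP_{\theta,k}^{\otimes n}$. The smallest possible error probability in guessing $\theta$ from it is $e_\star=\frac12(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))$.

We show that $e_\star>\delta$, using the standard inequalities $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ (see Tsybakov, 2009, Chapter 2).

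- Suppose $K\le1/\delta$. Since $\phi_{1,k}\ge1/2$, (9) gives $\mathrm{KL}(P_{0,k}\|P_{1,k})\le2\mathbb E_\circ(\phi_{0,k}-\phi_{1,k})^2=4I$. By convexity, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4nI\le\frac14\ln(1/\delta)$. Hence $e_\star\ge\delta^{1/4}/4>\delta$.
- Suppose $K>1/\delta$. Then $e^{nI}\le K^{1/16}$, and (9) gives
$$\chi^2(\mathbb P_\theta\|P_\circ^{\otimes n})=\frac{(1+I)^n-1}N\le\frac{K^{1/16}-1}{K/3}\le\frac3{16}.$$
Both mixtures are within total variation $1/4$ of $P_\circ^{\otimes n}$, so $e_\star\ge1/4>\delta$.

Note that $e_\star$ does not depend on $|X|$.

*Step 2: A good policy reveals $\theta$.* Define a *vote* of a policy $\pi$ as follows. Draw $t\ge0$ with probability $(1-\gamma^2)\gamma^{2t}$. Run $\pi$ on $t+1$ i.i.d. uniform states of $U$, with rewards $\kappa/2$, and record its last action. Let $\mathrm{err}(\pi)$ be the probability that this vote differs from $\theta$.

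In the MDP, the event $s_0,\dots,s_t\in U$ has probability $\gamma^t/2$ under every policy. Conditionally on it, these states are i.i.d. uniform on $U$. By (8), the action gap on $X$ is $\gamma\beta/8$. Telescoping, which is valid for history-dependent policies, gives
$$J(\pi^\star)-J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[V_{Q^\star}(s_t)-Q^\star(s_t,a_t)\big]\ge\frac{\gamma\beta\,\mathrm{err}(\pi)}{16(1-\gamma^2)}\ge\frac{G\,\mathrm{err}(\pi)}{288\kappa^2}.$$
Suppose a learner contradicts the lemma. Then $\mathrm{err}(\hat\pi)\le1/4$ with probability at least $1-\delta$. By Hoeffding's inequality, the majority of $B$ independent votes, with $B$ odd, guesses $\theta$ with error probability at most $\delta+e^{-B/8}$.

*Step 3: The test can be simulated from erased data.* The test of Step 2 sees at most $\Xi=2n+\sum_{l=1}^B(t_l+1)$ occurrences of states in $X$, where $t_l$ is the time drawn for vote $l$. The quantity $\mathbb E\Xi^2$ is finite and does not depend on $|X|$.

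Condition on $\theta$, $k$, the erased data, the times $t_l$, and which occurrences belong to $U$. The law of this record does not depend on $U$, so $U$ remains uniform. Given $U$, each occurrence is independently uniform on its half of $X$.

Two occurrences coincide with probability at most $\Xi^2/|X|$, and this probability does not depend on $U$. If none coincide, then by permutation symmetry they form a uniformly random tuple of distinct elements of $X$.

We can therefore simulate the test from erased data, up to total variation $\mathbb E\Xi^2/|X|$, by filling in random distinct labels (or guessing arbitrarily if there are too few labels). It follows that
$$e_\star\le\delta+e^{-B/8}+\mathbb E\Xi^2/|X|.$$
Choosing $B$ and then $|X|$ large contradicts Step 1. Neither choice depends on the learner. ∎

### B.3 Choice of Parameters

We prove the lower bounds involving $\Gamma_0$ and $\epsilon_0$ separately. The theorem follows by taking whichever family gives the larger bound.

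**Statistical term in (a).** Take $\mathcal F=\{f_{\theta,k}\}$, which is realizable and has at most $K$ elements. Use a single level with
$$b=1,\qquad h=\kappa,\qquad w=\frac1{C_{\mathcal S}},\qquad\tau=\min\Big\{\kappa,\sqrt{\frac{C\ln(K/\delta)}{32\kappa n}}\Big\}.$$
The ratios of $d_0$ and of the rows of $P$ to the state marginal of $\mu$ are at most $8$ on $X$, $4$ on the absorbing states, and $C_{\mathcal S}$ on $Y_0\cup Y_1$. Every action has probability at least $1/C_{\mathcal A}$. So Assumption 1 holds.

Here $G=\kappa\tau$ and $I=\kappa\tau^2/C$, so Lemma 8 applies. The suboptimality exceeds
$$\frac\tau{1200\kappa}=\frac1{1200}\min\Big\{1,\frac{\Gamma_0}{\sqrt{32}\,\kappa^2}\Big\}.$$

**Approximation term.** For $\epsilon_0>0$, use the same level with $\tau=\min\{\kappa,2\epsilon_0/\kappa\}$. Let $f_\theta$ be obtained from $f_{\theta,k}$ by deleting the term containing $z_k$ in (8), and take $\mathcal F=\{f_0,f_1\}$. Then $\epsilon_{\mathcal F}\le\gamma\kappa\tau/2\le\epsilon_0$.

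The size of $\mathcal F$ no longer depends on $N$. We may therefore build the family with $K$ replaced by an integer large enough for Lemma 8 to apply. The suboptimality exceeds $\frac1{1200}\min\{1,2\epsilon_0/\kappa^2\}$.

With $C_{\mathcal S}=8$ and $C_{\mathcal A}=2$, this family also serves for (b), because there $\omega(x)\ge\min\{1,64x\}$.

**Statistical term in (b).** Take $\mathcal F=\{f_{\theta,k}\}$ and $C_{\mathcal A}=2$. Put $L=\lceil\ln(10K/\delta)\rceil$ and $\eta=\min\{L/n,1/64\}$. Then $\Gamma_\omega(\eta)=\Gamma_0$, since both equal $\kappa$ if $L/n\ge1/64$.

Let $x_0\le1/64$ solve $\omega(x_0)=\kappa$. Let $m=\lceil x_0/\eta\rceil$ and $\sigma=\min\{1/10,\kappa^2/\Gamma_0\}$. Use the levels
$$(b_0,h_0,\tau_0,w_0)=\big(\gamma,0,0,\tfrac1{32}\big),\qquad(b_j,h_j,\tau_j,w_j)=\big(\bar p_j,\,1,\,\sigma\bar p_j/\Gamma_0,\,2\eta\big)\quad(1\le j\le m).$$
We have $\sum_jw_j\le\frac1{32}+2(x_0+\eta)\le\frac18$ and $G=\sigma\Gamma_0\le\kappa^2$, so (7) holds. Since $L\le3\ln(K/\delta)$, we also have
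$$nI=n\eta\sigma^2\le L/100\le\tfrac1{32}\ln(K/\delta).$$

It remains to check Assumption 2. The set $\mathcal N$ is convex, so it suffices to consider each component of the initial and transition laws, paired with an arbitrary $\pi$. The components supported on $X$, $\top$ or $\bot$ have density ratio at most $16$, and hence lie in $\mathcal N$.

For $\nu_i\times\pi$, suppose a set $B$ contains a fraction $t_j$ of the pairs $(s,\pi(s))$ in level $j$ of $Y_i$. Then $\mu(B)\ge t_0/64+\eta\sum_{j\ge1}t_j$. Define $t(x)=t_j$ on $((j-1)\eta,j\eta]\cap[0,x_0]$, $t(x)=t_0$ on $(x_0,1/64]$, and $t(x)=0$ elsewhere. By (1),
$$(\nu_i\times\pi)(B)=\gamma t_0+\sum_{j\ge1}\bar p_jt_j=\int t\,\omega'\le\omega\Big(\int t\Big)\le\omega(\mu(B)).$$
So Assumption 2 holds, and Lemma 8 gives suboptimality greater than $\frac1{1200}\min\{1,\Gamma_0/(10\kappa^2)\}$. ∎
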